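# Edge-by-edge 1/2-approximation, up to One Edge, for Asymmetric Maximum TSP with Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that in a complete directed graph with nonnegative weights satisfying the triangle inequality, every cycle cover can be patched to a Hamiltonian path in which each edge keeps at least half of the weight of the cover edges it replaces, at both of its ends. Hence, if some tour meets given lower bounds at the vertices, we can find a tour that meets half of each bound on all edges but one. Unless P = NP, the factor 1/2 is optimal, and no constant factor is possible without the exceptional edge. We also obtain an optimal 1/2-approximation for asymmetric maximum scatter TSP. For Hamiltonian paths we get ratio 1/2 for the geometric mean and for the sum of the $k$ lightest edges. Finally, we find a single tour whose $k$-th heaviest edge is at least half of the best possible for all $k\le\lceil n/2\rceil$ at once. This range is sharp. For symmetric weights it extends to all $k$.

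**Keywords** Traveling salesman problem · Asymmetric · Maximum scatter · Triangle inequality · Simultaneous approximation

## 1 Introduction

In maximization variants of the Traveling Salesman Problem one looks for a tour (a Hamiltonian cycle) with heavy edges. We consider *semimetric* weights, which are nonnegative and obey the triangle inequality but may be asymmetric.

For the total weight of the tour, Kostochka and Serdyukov [1] obtained ratio $\frac34$ by patching a cycle cover. The ratio was raised to $\frac{10}{13}$ by Kaplan et al. [2], to $\frac{31}{40}$ by Bläser, Ram and Sviridenko [3], and to $\frac{35}{44}$ by Kowalik and Mucha [4]. The last step rests on lower bounds for the edges that link different cycles. These bounds come from averaging over several solutions, so a particular link may still have weight zero. We ask what the triangle inequality guarantees for *each* edge of the tour.

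The closest earlier result concerns symmetric weights and the *maximum scatter TSP*, where the lightest edge is maximized. Arkin et al. [5] derived a $\frac12$-approximation from Dirac's theorem [6] and showed that it is optimal. Kozma and Mömke [7] gave an approximation scheme for doubling metrics. We are not aware of an earlier guarantee for asymmetric weights. Approximating a whole sorted vector at once is an idea from fair allocation [8], related to the robust matchings of Hassin and Rubinstein [9].

We prove the following for semimetric weights. All algorithms are deterministic and run in polynomial time.

* **Individual edges.** Let every vertex demand a minimum weight for its incoming and its outgoing edge, and suppose that some tour meets all demands. We find a tour in which every edge but one meets half of the demands of both its ends. We also find a tour in which every edge meets half of the demand of at least one end, which gives ratio $\frac12$ for maximum scatter TSP. Meeting any fixed positive fraction of all outgoing demands is NP-hard, although for symmetric weights half can be met.
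* **Concave objectives.** For Hamiltonian paths with free endpoints we get ratio $\frac12$ for every power mean with exponent $p\le0$ and for the sum of the $k$ lightest edges. For an arbitrary nondecreasing concave function of the edge weights, we lose a factor of 3 in its argument. For tours we get ratio $\frac12(1-\frac1k)$ for the $k$ lightest edges, and a constant ratio for each fixed $p<0$.
* **Many objectives at once.** One tour is $\frac12$-approximate for the $k$-th heaviest edge for all $k\le\lceil n/2\rceil$. If one more rank is included, no constant is possible. For symmetric weights one tour works for all $k$. It is then $\frac12$-approximate for *every* monotone, permutation-invariant, positively homogeneous objective.

Unless P = NP, the constant $\frac12$ is optimal in the first and third items, and for the sum of the $k$ lightest edges of a path with $k$ fixed. We do not improve the ratio for total weight, and we leave open the geometric mean for tours.

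**Overview of the Paper** Section 2 fixes notation and recalls a Hamiltonicity theorem. Section 3 presents the patching procedure and the results on demands. Section 4 treats concave objectives, and Sect. 5 constructs the tours that are good for many ranks. The hardness results and tight examples are in Sect. 6.

## 2 Preliminaries

We work in a complete directed graph on $n\ge3$ vertices with semimetric weights $w$, and we put $w(v,v)=0$. Cycles have at least two vertices. A path may be a single vertex.

### 2.1 Covers and Objectives

A *cycle cover* is a spanning family of disjoint cycles. A *path-cycle cover* is a spanning family consisting of one path and any number of cycles, all disjoint. For arbitrary edge profits, and with any set of edges forbidden, a best cycle cover can be found by bipartite matching [10]. The same holds for path-cycle covers, after adding a dummy vertex whose edges have profit zero.

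Given a cycle cover, $\mathrm{out}(v)$ and $\mathrm{in}(v)$ denote the weights of its edges leaving and entering $v$. For a cycle $C$, let $h(C)$ be the weight of its heaviest edge. To *splice* two disjoint cycles at edges $(a,a')$ and $(z,z')$ is to replace these edges by $(a,z')$ and $(z,a')$, which produces a single cycle.

For an edge set $F$, let $w_{(k)}(F)$ be its $k$-th largest weight and $S_k(F)$ the sum of its $k$ smallest weights. Let $\mathrm{OPT}_{(k)}$ be the maximum of $w_{(k)}$ over all tours. The power mean of $F$ is
$$M_p(F)=\Big(\frac1{|F|}\sum_{e\in F}w(e)^p\Big)^{1/p}.$$
As usual, $M_0$ is the geometric mean and $M_{-\infty}$ is the minimum. For $p\le0$, a zero weight makes the mean zero. When an objective involves a real function of the weights, we count evaluating it, and adding and comparing its values, as elementary steps.

Most of our arguments use the triangle inequality in the following form.

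**Observation 1** For every edge $(a,a')$ and every vertex $x$, at least one of $w(a,x)$ and $w(x,a')$ is at least $\frac12w(a,a')$.

### 2.2 The Theorem of Ghouila-Houri

Ghouila-Houri [11] proved that a strongly connected digraph on $n$ vertices is Hamiltonian if the in-degree and out-degree of every vertex add up to at least $n$.

We need a special case. Call a cycle cover contained in a digraph $D$ *dominating* if, for each of its edges $(a,a')$ and each $x\notin\{a,a'\}$, the digraph $D$ contains $(a,x)$ or $(x,a')$. This implies the degree condition. To have an algorithm, we give a direct proof modeled on Camion's argument for tournaments [12].

**Theorem 2.1** *Given a strongly connected digraph $D$ with a dominating cycle cover $\mathcal C$, we can find a Hamiltonian cycle of $D$ in polynomial time.*

*Proof* We grow a cycle $Z$ of $D$ whose vertex set is a union of cycles of $\mathcal C$, starting from any one of them. If a remaining cycle can be spliced with $Z$ within $D$, we do so.

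Suppose that none can, and let $(a,a')$ be an edge of a remaining cycle $C$. If $(z,z')$ is an edge of $Z$ and $(a,z)\notin D$, then $(z,a')\in D$ by domination, and therefore $(a,z')\notin D$. Going around $Z$, we see that $a$ is of one of two kinds.

1. No edge of $D$ goes from $a$ to $Z$. Then every vertex of $Z$ has an edge to $a'$.
2. The vertex $a$ has edges to all of $Z$. Then no vertex of $Z$ has an edge to $a'$, since otherwise we could splice.

In the second case, apply domination to the vertex $a'$ and to an edge of $\mathcal C$ with both ends on $Z$. It shows that $a'$ has an edge to $Z$, so $a'$ is of the second kind too. Hence all vertices of $C$ are of the same kind. Either $D$ contains all edges from $Z$ to $C$ and none back, and we call $C$ *low*, or the reverse holds, and we call $C$ *high*.

If $Z$ is not spanning, some edge of $D$ leaves it, so a low cycle exists. Some edge $(b,c)$ of $D$ leaves the union of the low cycles, and $c$ must lie on a high cycle. Take any edge $(z,z')$ of $Z$. Replace it by the path that starts at $z$, traverses the cycle of $b$ ending at $b$, traverses the cycle of $c$ starting at $c$, and goes to $z'$. This enlarges $Z$ within $D$. □

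## 3 Heaviest Edges and Edge-by-edge 1/2-approximation

Patching algorithms usually cut a cycle at a light or a random edge. We cut it at its *heaviest* edge, because Observation 1 is strongest there.

### 3.1 Patching to a Path

The following lemma adapts Rédei's insertion of a vertex into a path of a tournament [13].

**Lemma 3.1** *Let $Q$ be a path, $C$ a cycle disjoint from $Q$, and $(a,a')$ a heaviest edge of $C$. The path $C-(a,a')$ can be attached to an end of $Q$, or inserted between two consecutive vertices of $Q$, so that each new edge has weight at least $\frac12h(C)$.*

*Proof* Let $Q=v_1,\dots,v_m$. Let $j$ be the smallest index with $w(a,v_j)\ge\frac12h(C)$, and put $j=m+1$ if there is none. If $j>1$, Observation 1 gives $w(v_{j-1},a')\ge\frac12h(C)$. Place the path $C-(a,a')$, which runs from $a'$ to $a$, after $v_{j-1}$ and before $v_j$, as far as these vertices exist. □

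An insertion may destroy an edge of $Q$. This does no harm if $C$ has an edge at least as heavy as all cover edges processed earlier, which dictates the order of insertions.

**Algorithm 1** EDGE-BY-EDGE PATCHING

1. Number the cycles of the cover so that $h(C_1)\le\dots\le h(C_s)$.
2. Let $Q$ be $C_1$ with any one edge removed.
3. For $i=2,\dots,s$, add $C_i$ to $Q$ using Lemma 3.1.

**Theorem 3.2** *Given any cycle cover, Algorithm 1 finds in time $O(n^2)$ a Hamiltonian path in which every edge $(u,v)$ satisfies*
$$w(u,v)\ge\tfrac12\max\{\mathrm{out}(u),\mathrm{in}(v)\}.$$

*Proof* Edges of the cover clearly satisfy the inequality. Any other edge $(u,v)$ was created when some $C_i$ was added, so its weight is at least $\frac12h(C_i)$. Both $u$ and $v$ lie on cycles with index at most $i$. Hence $\mathrm{out}(u)\le h(C_i)$ and $\mathrm{in}(v)\le h(C_i)$. Each insertion takes linear time. □

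### 3.2 Patching to a Tour

Theorem 3.2 says nothing about the edge that closes the path. For symmetric weights we can control all outgoing edges.

**Lemma 3.3** *If $w$ is symmetric, then given any cycle cover we can find in polynomial time a tour in which every edge $(u,v)$ satisfies $w(u,v)\ge\frac12\mathrm{out}(u)$.*

*Proof* We process the cycles in the order of Algorithm 1. We maintain a cycle $Z$ on the processed vertices that has the required property, starting with $Z=C_1$.

We first note that

(∗) for every vertex $y$ outside $Z$ there is $z$ on $Z$ with $w(z,y)\ge\frac12\mathrm{out}(z)$.

Indeed, let $(z_1,z_2)$ be a heaviest cover edge on the processed vertices. By Observation 1 and symmetry, one of $w(z_1,y)$ and $w(z_2,y)$ is at least $\frac12\mathrm{out}(z_1)\ge\frac12\mathrm{out}(z_2)$.

Let $(a,a')$ be a heaviest edge of the next cycle $C$. Let $A$ be the set of vertices $z$ of $Z$ with $w(a,z)\ge\frac12h(C)$.

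*Case 1.* $A$ contains some but not all vertices of $Z$. Take an edge $(z,z')$ of $Z$ with $z\notin A$ and $z'\in A$. Then $w(z,a')\ge\frac12h(C)\ge\frac12\mathrm{out}(z)$. Splice at $(a,a')$ and $(z,z')$.

*Case 2.* $A$ contains all of $Z$. Choose $z$ by (∗) with $y=a'$. Splice at $(a,a')$ and the edge of $Z$ leaving $z$.

*Case 3.* $A$ is empty. Then $w(a',z)=w(z,a')\ge\frac12h(C)\ge\frac12\mathrm{out}(a')$ for all $z$ on $Z$. Let $a''$ follow $a'$ on $C$, and choose $z$ by (∗) with $y=a''$. Splice at $(a',a'')$ and the edge of $Z$ leaving $z$. □

Now let every vertex $v$ have *demands* $r^+(v),r^-(v)\ge0$. A set of edges is *feasible* if each of its edges $(u,v)$ satisfies $w(u,v)\ge\max\{r^+(u),r^-(v)\}$.

**Theorem 3.4** *In polynomial time we can either report correctly that no feasible tour exists, or find all of the following:*

(i) *a Hamiltonian path with $w(u,v)\ge\frac12\max\{r^+(u),r^-(v)\}$ on every edge;*

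(ii) *a tour with $w(u,v)\ge\frac12\min\{r^+(u),r^-(v)\}$ on every edge;*

(iii) *if $w$ is symmetric, a tour with $w(u,v)\ge\frac12r^+(u)$ on every edge.*

*Proof* Let $D$ be the digraph of all edges satisfying the inequality in (ii). A feasible tour is a feasible cycle cover, and it makes $D$ strongly connected. So if there is no feasible cycle cover, or if $D$ is not strongly connected, we report that no feasible tour exists.

Otherwise take a feasible cycle cover. Theorem 3.2 gives (i) and Lemma 3.3 gives (iii). For a cover edge $(a,a')$ and another vertex $x$, Observation 1 yields $w(a,x)\ge\frac12r^+(a)$ or $w(x,a')\ge\frac12r^-(a')$. Thus the cover is dominating in $D$, and Theorem 2.1 gives (ii). □

**Theorem 3.5** *For every $1\le k\le n$ there is a $\frac12$-approximation algorithm for maximizing $w_{(k)}$ over tours. In particular ($k=n$), there is one for semimetric maximum scatter TSP.*

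*Proof* By trying all edge weights, we may assume that $t=\mathrm{OPT}_{(k)}$ is known. For $k=n$, apply Theorem 3.4(ii) with all demands equal to $t$.

For $k<n$, find a path-cycle cover with as many edges of weight at least $t$ as possible. It has at least $k$ of them. Deleting its other edges leaves some cycles and at least one path. Add all these cycles to one of the paths using Lemma 3.1. The number of edges does not change, and all of them weigh at least $t/2$. Complete the resulting paths to a tour arbitrarily. □

**Theorem 3.6** *For every real $p<0$ there is an algorithm with ratio $(2+2^{1+|p|})^{-1/|p|}$ for maximizing $M_p$ over tours. This ratio tends to $\frac12$ as $p\to-\infty$.*

*Proof* Give each edge the cost $w(e)^p$, and let $c^*$ be the minimum cost of a tour. We may assume that $c^*$ is finite, since otherwise every tour is optimal. Compute a cheapest cycle cover, and a cheapest spanning in-arborescence and out-arborescence with a common root [14]. Each of the three costs at most $c^*$.

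Let $D$ consist of both arborescences and of all edges $(u,v)$ with $w(u,v)\ge\frac12\min\{\mathrm{out}(u),\mathrm{in}(v)\}$. Then $D$ is strongly connected and, by Observation 1, the cover is dominating. Theorem 2.1 gives a tour in $D$.

The arborescence edges of this tour cost at most $2c^*$ in total. Any other edge $(u,v)$ costs at most $2^{|p|}(\mathrm{out}(u)^p+\mathrm{in}(v)^p)$, and these bounds add up to at most $2^{1+|p|}c^*$. Raising the total to the power $1/p$ gives the claim. □

## 4 Paying for the Lost Edge and Concave Objectives

In this section we compare a Hamiltonian path with the best Hamiltonian path, and no edge is exempt. We start from an optimal path-cycle cover and add its cycles to its path. The difficulty is that an insertion may now destroy a path edge that is much heavier than the whole cycle. We pay for it with the two new edges and the surviving edges of the cycle.

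For a function $f$, let $\mathrm{OPT}_f$ be the maximum of $\sum_{e\in P}f(w(e))$ over Hamiltonian paths $P$.

### 4.1 Power Means

**Lemma 4.1** *If we may cut $C$ at any edge, then in Lemma 3.1 we can also require the following: whenever an edge of $Q$ of weight $W$ is destroyed, one of the new edges has weight at least $W/2$.*

*Proof* Suppose that Lemma 3.1 destroys an edge $(u,v)$ of weight $W$, and that $w(u,a')$ and $w(a,v)$ are both below $W/2$. Then $W>h(C)$. Moreover, $w(u,a)\ge W-w(a,v)>W/2$. So on the way from $a'$ to $a$ along $C$ there is an edge $(b,b')$ with $w(u,b)<W/2\le w(u,b')$. By Observation 1, $w(b,v)\ge W/2$. Insert $C-(b,b')$ between $u$ and $v$ instead. Both new edges weigh at least $W/2>\frac12h(C)$. □

**Theorem 4.2** *Let $f:[0,\infty)\to[-\infty,\infty)$ be nondecreasing and satisfy*
$$f(2x)+f(y)\ge f(x)+f(2y)\qquad\text{whenever }x\le y.\tag{1}$$
*We can find in polynomial time a Hamiltonian path $Q$ with $\sum_{e\in Q}f(2w(e))\ge\mathrm{OPT}_f$. In particular, for every real $p\le0$ there is a $\frac12$-approximation algorithm for maximizing $M_p$ over Hamiltonian paths.*

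*Proof* Take a path-cycle cover maximizing $\sum f(w(e))$, and add its cycles to its path by Lemma 4.1, in any order. It suffices to show that if adding $C$ turns $Q$ into $Q'$, then
$$\sum_{e\in Q'}f(2w(e))\ge\sum_{e\in Q}f(2w(e))+\sum_{e\in C}f(w(e)).$$

Write $h=h(C)$. Each new edge contributes at least $f(h)$, which pays for the edge cut from $C$. Each surviving edge of $C$ pays for itself. This settles the case where $C$ is attached at an end.

Suppose that an edge of weight $W$ is destroyed. Use the lighter new edge to pay for the cut edge. The heavier one contributes at least $f(\max\{W,h\})$. Pick a surviving edge of $C$, of weight $x\le h$. It remains to check that
$$f(\max\{W,h\})+f(2x)\ge f(2W)+f(x).$$
For $W\le x$ this follows from monotonicity, and for $W>x$ it follows from (1).

For the power means take $f(x)=\log x$ if $p=0$ and $f(x)=-x^p$ if $p<0$, with $f(0)=-\infty$. In both cases $f(2x)-f(x)$ is nonincreasing for $x>0$, so (1) holds. □

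### 4.2 The Lightest Edges

**Theorem 4.3** *For $1\le k\le n-1$ there is a $\frac12$-approximation algorithm for maximizing $S_k$ over Hamiltonian paths. For $2\le k\le n$ there is a $\frac12(1-\frac1k)$-approximation algorithm for maximizing $S_k$ over tours.*

*Proof* For $t\ge0$ the truncated weights $w_t=\min\{w,t\}$ are semimetric. Every Hamiltonian path $P$ satisfies
$$S_k(P)\ge w_t(P)-(n-1-k)t,\tag{2}$$
with equality when $t$ is the $k$-th smallest weight of $P$. By trying all edge weights, we may assume that $t$ has this value for an optimal path $P^*$.

Take a path-cycle cover maximizing $w_t$, and put $g(e)=\min\{2w(e),t\}\ge w_t(e)$. We claim that any cycle $C$ can be added to the current path $Q$ so that $g(Q)$ grows by at least $w_t(C)$.

*Case 1.* $w_t(C)\le t$. Delete the lightest edge of $C$ and append the rest to $Q$. The rest has $w_t$-weight at least $\frac12w_t(C)$. Its $g$-weight is therefore at least $\min\{w_t(C),t\}=w_t(C)$.

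*Case 2.* $w_t(C)>t$. Apply Lemma 3.1 with the weights $w_t$. Let $h$ be the truncated weight of the cut edge, and let $x_1,\dots,x_\ell\le h$ be those of the surviving edges. A new edge has $g$-weight at least $h$, and the $i$-th surviving edge has $g$-weight $x_i+\min\{x_i,t-x_i\}$. If $C$ is attached at an end, the claim follows.

Otherwise there are two new edges, and the destroyed edge has $g$-weight at most $t$. The gain is then at least
$$w_t(C)+h+\sum_i\min\{x_i,t-x_i\}-t.$$
If all $x_i\le t/2$, then $h+\sum_i\min\{x_i,t-x_i\}=w_t(C)>t$. If some $x_i>t/2$, this expression is at least $h+t-x_i\ge t$. So the claim holds in both cases.

The final path satisfies $2w_{t/2}(Q)=g(Q)\ge w_t(P^*)$. Applying (2) to $Q$ with threshold $t/2$ gives $S_k(Q)\ge\frac12S_k(P^*)$.

For tours, deleting the lightest edge of an optimal tour $H^*$ leaves a path with $S_{k-1}\ge(1-\frac1k)S_k(H^*)$. Run the path algorithm for $k-1$ and close its output $Q$ to a tour $H$. Then $S_k(H)\ge S_{k-1}(Q)$, which gives the stated ratio. □

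### 4.3 Arbitrary Concave Functions

**Theorem 4.4** *For every nondecreasing concave $f:[0,\infty)\to\mathbb R$ we can find in polynomial time a Hamiltonian path $Q$ with $\sum_{e\in Q}f(3w(e))\ge\mathrm{OPT}_f$.*

*Proof* Take a path-cycle cover maximizing $\sum f(w(e))$. Add its cycles to its path by Lemma 3.1, in nondecreasing order of $h(C)$. Put
$$y_h(e)=w(e)+\min\{2w(e),h\}\le3w(e).$$
The theorem follows from the next invariant.

**Invariant 1** Let $h=h(C)$ for the last cycle $C$ added, and $h=0$ initially. Then $\sum_{e\in Q}f(y_h(e))$ is at least the sum of $f(w(e))$ over the initial path and the cycles added so far.

The invariant holds initially, and increasing $h$ cannot decrease the first sum. Consider adding a cycle $C$ with $h(C)=h$, whose surviving edges have weights $x_1,\dots,x_\ell\le h$. These edges have $y_h\ge2x_i$, and each new edge $e$ has $y_h(e)=w(e)+h$. If $C$ is attached at an end, the invariant is clearly preserved.

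Otherwise an edge of weight $W$, with $y_h\le W+h$, is destroyed. Let the new edges have weights $\alpha$ and $\beta$. The triangle inequality gives $W\le\alpha+\beta+\sum_ix_i$.

The function $\varphi(x)=f(h+x)-f(h)$ is concave, nondecreasing and zero at zero, so it is subadditive. Since $x_i\le h$, concavity also gives $\varphi(x_i)\le f(2x_i)-f(x_i)$. Hence
$$\varphi(W)\le\varphi(\alpha)+\varphi(\beta)+\sum_i\big(f(2x_i)-f(x_i)\big).$$
Rearranging, we get
$$f(\alpha+h)+f(\beta+h)+\sum_if(2x_i)-f(W+h)\ge f(h)+\sum_if(x_i).$$
The left side is at most the change in the first sum of Invariant 1. The right side is the change in the second. □

## 5 One Tour for Many Ranks

So far the solution depended on the objective. We now build a tour that approximates many of the values $\mathrm{OPT}_{(k)}$ at once. The triangle inequality enters only through the following lemma.

**Lemma 5.1** *If $t=\mathrm{OPT}_{(k)}>0$, then every vertex $x$ is incident with at least $k$ directed edges of weight at least $t/2$.*

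*Proof* Take $k$ edges of weight at least $t$ on some tour. For each such edge $(a,a')$, choose $(a,x)$ or $(x,a')$ by Observation 1. No loop is chosen, because $t>0$. The chosen edges are distinct, because edges of a tour have distinct tails and distinct heads. □

### 5.1 A Local Search

One procedure handles both the asymmetric and the symmetric case. Fix $m$ with $1\le m<n$. Suppose that we have a family of *states*, which are sets of $m$ edges, and a family of *solutions*, which are sets of $m+1$ edges. Each state $F$ comes with a polynomially computable list of edges, called *probes*. Two entries $e^1,e^2$ of the list belong to each edge $e\in F$, and the remaining entries are *free*. We assume the following.

* (P1) For each $e\in F$, both $F-e+e^1$ and $F-e+e^2$ are states.
* (P2) For each $e\in F$, the set $F-e+e^1+e^2$ is a solution. So is $F+g$ for each free probe $g$.
* (P3) Deleting any edge from a solution gives a state.

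The solutions in (P2) are the *extensions* of $F$. The *strength* of an extension is the smallest weight of a probe that it adds.

**Lemma 5.2** *Starting from any state, we can find in polynomial time a state $F$ and a solution $S$ with the following property. For all $\theta$ and $k$, if at least $k$ probes of $F$ have weight at least $\theta$, then at least $\min\{k,m+1\}$ edges of $S$ do.*

*Proof* Let $\mu$ be the smallest weight in the current state $F$, and let $\tau$ be the largest strength of an extension. Repeat the following steps for as long as one applies.

1. If a probe is heavier than the edge it belongs to, replace that edge by the probe.
2. If $\tau>\mu$, pass to an extension of strength $\tau$ and delete its lightest edge.

Let $\lambda$ be the number of edges of $F$ of weight $\mu$. Both steps add only edges heavier than $\mu$. So neither decreases $\mu$, and neither increases $\lambda$ while $\mu$ stays the same. Step 2 increases $\mu$ or decreases $\lambda$, so it is applied at most $n^3$ times. Between two such applications, Step 1 is applied at most $n^3$ times, since it moves one of at most $n$ edges up in the sorted list of all edges. The process therefore stops in polynomial time.

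At the end $\tau\le\mu$. Let $S$ be an extension of strength $\tau$. All its edges weigh at least $\tau$, which proves the claim for $\theta\le\tau$.

Let $\theta>\tau$. Then no free probe has weight at least $\theta$, and each edge $e\in F$ has at most one probe of such weight. Map such a probe to its edge $e$, which is at least as heavy because Step 1 does not apply. The only exception is when $e$ is the edge replaced in forming $S$. In that case the probe is in $S$, and we map it to itself. This is an injection into the edges of $S$ of weight at least $\theta$. □

### 5.2 Choosing the Probes

**Theorem 5.3** *For semimetric weights we can find in polynomial time a tour $H$ with $w_{(k)}(H)\ge\frac12\mathrm{OPT}_{(k)}$ for all $k\le\lceil n/2\rceil$.*

*Proof* Put $m=\lceil n/2\rceil-1$. States and solutions are the families of disjoint directed paths with $m$ and $m+1$ edges, respectively. Since $2m<n$, every state $F$ leaves some vertex $x$ untouched. Its probes are all edges entering or leaving $x$. The probes $(u,x)$ and $(x,v)$ belong to the edge $(u,v)\in F$.

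A free probe goes from a vertex with no outgoing edge to $x$, or from $x$ to a vertex with no incoming edge. As $x$ is untouched, none of the operations in (P1) and (P2) creates a cycle or a vertex of in-degree or out-degree two. So (P1)–(P3) hold.

Apply Lemma 5.2 and complete $S$ to a tour arbitrarily. Let $k\le m+1$ and $\mathrm{OPT}_{(k)}>0$. By Lemma 5.1, at least $k$ probes weigh at least $\frac12\mathrm{OPT}_{(k)}$. Hence so do at least $k$ edges of $S$. □

For symmetric weights we may reverse subpaths. We use Pósa's rotations [15] and the closing step from the proof of Dirac's theorem [6].

**Theorem 5.4** *If the semimetric $w$ is symmetric, we can find in polynomial time a tour $H$ with $w_{(k)}(H)\ge\frac12\mathrm{OPT}_{(k)}$ for all $k=1,\dots,n$. This tour is $\frac12$-approximate for every objective that is a monotone, permutation-invariant and positively homogeneous function of the edge weights.*

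*Proof* Regard edges as undirected and put $m=n-1$. States are Hamiltonian paths and solutions are tours. For the state $v_1,\dots,v_n$, the probes of $v_iv_{i+1}$ are $v_1v_{i+1}$ and $v_iv_n$. There are no free probes.

Replacing $v_iv_{i+1}$ by one of its probes gives one of the paths
$$v_i,\dots,v_1,v_{i+1},\dots,v_n\qquad\text{and}\qquad v_1,\dots,v_i,v_n,\dots,v_{i+1}.$$
Replacing it by both gives a tour. This also holds for $i=1$ and $i=n-1$, where one probe is the edge itself. So (P1)–(P3) hold.

The list of probes consists of all edges at $v_1$ and all edges at $v_n$, with $v_1v_n$ listed twice. Suppose that $\mathrm{OPT}_{(k)}>0$. By Lemma 5.1, each of these two vertices has at least $k/2$ undirected edges of weight at least $\frac12\mathrm{OPT}_{(k)}$. Hence at least $k$ probes have such weight, and Lemma 5.2 gives the tour $H$.

The sorted weight vector of $H$ is coordinatewise at least half of that of any other tour. This implies the last statement. □

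**Remark 5.5** Lemma 5.2 does not use the triangle inequality. With the probes of Theorem 5.4, it gives a version of Dirac's theorem for nested graphs. If $G_1\subseteq\dots\subseteq G_s$ are spanning subgraphs of $K_n$ with minimum degrees $\delta_1,\dots,\delta_s$, then a single Hamiltonian cycle of $K_n$ has at least $\min\{n,2\delta_j\}$ edges in $G_j$ for every $j$. To see this, weight each edge by the number of graphs containing it.

## 6 What Cannot Be Improved

We first show that the exceptional edge in Theorem 3.4(i) is necessary. Together with Theorem 3.4(iii), this separates asymmetric from symmetric weights.

**Theorem 6.1** *Fix $\rho>0$. Given semimetric weights and demands with $r^-=0$, it is NP-hard to distinguish instances with a feasible tour from instances in which no tour satisfies $w(u,v)\ge\rho\,r^+(u)$ on all edges.*

*Proof* Let $G$ be a loopless digraph on $\{1,\dots,N\}$, and fix an integer $B>\max\{1,1/\rho\}$. Take vertices $x_1,\dots,x_N$ and $s_1,\dots,s_N$, with the following weights.

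* Every edge entering $x_j$ has weight $B^j$.
* Every edge $(s_i,s_j)$ has weight 1.
* The edge $(x_i,s_j)$ has weight 1 if $(i,j)\in G$, and weight 0 otherwise.

To check the triangle inequality, take distinct vertices $u,y,v$. If $v$ is some $x_j$, then $w(u,v)=w(y,v)$. Otherwise $w(u,v)\le1$. In that case $w(u,y)\ge1$ when $y$ is some $x_i$, and $w(y,v)=1$ when $y$ is some $s_i$.

Put $r^+(s_j)=B^j$ and $r^+(x_j)=1$. A Hamiltonian cycle of $G$ gives a feasible tour when each vertex $j$ is replaced by $s_j,x_j$.

Conversely, consider a tour that meets a $\rho$-fraction of every demand. The edge leaving $s_j$ weighs more than $B^{j-1}\ge1$, so it enters some $x_i$ with $i\ge j$. By downward induction on $j$, it enters $x_j$. Hence each $x_i$ is followed by some $s_j$. This edge has positive weight, so $(i,j)\in G$. The tour thus describes a Hamiltonian cycle of $G$. □

The optimality of $\frac12$ follows from the standard reduction with weights 1 and 2, as in [5].

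**Theorem 6.2** *Unless P = NP, the constant $\frac12$ cannot be increased in any part of Theorem 3.4, for maximum scatter TSP, for maximizing $S_k$ over paths with $k$ fixed, or in Theorems 5.3 and 5.4. In Theorem 3.4(i) and (ii), this remains true if any fixed number of edges is exempt.*

*Proof* Given a digraph, assign weight 2 to its edges and weight 1 to all other edges. These weights are semimetric.

Fix an integer $c\ge1$. Take an instance of the Hamiltonian $s$–$t$ path problem and arrange $2c$ copies of it in a ring, with an edge from $t$ in each copy to $s$ in the next. For a positive instance, some tour uses only edges of weight 2. For a negative instance, every tour has an edge of weight 1 touching each copy, since otherwise it would traverse that copy along a Hamiltonian $s$–$t$ path. So every tour has at least $c$ edges of weight 1, and every Hamiltonian path has at least $c-1$. Taking all demands equal to 2 and $c$ large enough proves the claims on Theorem 3.4(i) and (ii), on maximum scatter and on $S_k$.

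For Theorem 5.3, add $N-2$ isolated vertices to a digraph on $N$ vertices. Then $\lceil n/2\rceil=N-1$, and $\mathrm{OPT}_{(N-1)}=2$ exactly when the original digraph has a Hamiltonian path.

For Theorem 3.4(iii) and Theorem 5.4, start from an undirected graph. A tour whose lightest edge weighs more than 1 is a Hamiltonian cycle of that graph. □

Finally, the range of ranks in Theorem 5.3 is exact, regardless of running time.

**Theorem 6.3** *For every $n\ge4$ and $\rho>0$ there are semimetric weights for which no tour $H$ satisfies $w_{(k)}(H)\ge\rho\,\mathrm{OPT}_{(k)}$ for all $k\le\lceil n/2\rceil+1$.*

*Proof* Split the vertices into sets $X$ and $Y$ with $|X|=\lfloor n/2\rfloor$, and take $B>\max\{1,1/\rho\}$. Edges from $X$ to $Y$ weigh $B$, edges from $Y$ to $X$ weigh 0, and edges inside either set weigh 1. The triangle inequality holds, because every two-edge path from $X$ to $Y$ contains an edge of weight $B$, and every two-edge path contains an edge of weight at least 1.

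We have $\mathrm{OPT}_{(\lfloor n/2\rfloor)}=B$. A tour that visits all of $X$ and then all of $Y$ has only one edge of weight zero. Since $\lceil n/2\rceil+1\le n-1$, it follows that $\mathrm{OPT}_{(\lceil n/2\rceil+1)}\ge1$.

A tour $H$ with $w_{(\lfloor n/2\rfloor)}(H)\ge\rho B>1$ goes from $X$ to $Y$ exactly $\lfloor n/2\rfloor$ times, and it returns equally often. So it has $\lfloor n/2\rfloor$ edges of weight zero, and $w_{(\lceil n/2\rceil+1)}(H)=0$. □
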